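# Non-Stationary Delayed Bandits: Paying for Delay Only on the Signals of the Best Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system often sees a quick signal long before the reward it optimizes, while the link between its actions and the signals keeps changing. For $K$ actions, $S$ signals, delay $D$ and a known number $\Gamma_T$ of changes in $T$ rounds, Vernade, György and Mann (2020) obtained dynamic regret $\tilde O(T^{2/3}(\Gamma_TKS)^{1/3}+\sqrt{ST}+SD)$. We show that the delay need not be paid once per signal, nor once per change. Our algorithm has regret
$$\tilde O\big(\sqrt{KLT}+\min\{DL,\;D\Lambda^*+S\}\big)$$
with high probability. Here $L-1$ counts the switches of the best action, and $\Lambda^*=\sum_s\max_t p_t(s|a_t^*)$ is at most the rank of the best actions' signal distributions. The algorithm knows neither $L$ nor $\Lambda^*$, and it keeps the bound $\tilde O(\sqrt{KLT}+DL)$ even if the signals are misleading. A lower bound shows that the rate is optimal up to logarithmic factors unless the additive term $S$ dominates.

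## 1. Introduction

The quantities that an online service cares about, such as a completed purchase or a finished book, are measured long after the recommendation that caused them. In a stationary stochastic bandit, such a delay only adds a term to the regret (Joulani et al., 2013). In a changing environment it can prevent learning, because the best action may change again before any reward comes back.

Intermediate observations offer a way out. Building on Mann et al. (2019), Vernade et al. (2020) introduced non-stationary delayed (NSD) bandits. Each action produces an immediate signal, whose distribution may change, and each signal produces a delayed reward, whose distribution does not. Their main theorem gives the $T^{2/3}$ bound in the abstract, and they conjectured the rate $\tilde O(\sqrt{(\Gamma_T+1)KST}+D)$. Esposito et al. (2023) later obtained $\tilde O(\sqrt{(K+\min\{S,D\})T})$ for adversarially generated signals, but only against the best fixed action.

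For dynamic regret, this leaves two ways of paying for delay. A learner can wait once for every signal, at cost $SD$, or ignore the signals and wait once for every change, at cost $\Gamma_TD$. Both costs are prohibitive when the signals are detailed and the changes frequent. Yet the behavior that a *good* recommendation produces may vary little, even as the item that produces it keeps changing.

In this paper we turn that observation into a regret bound, with three contributions.

1. **An instance-dependent price of delay.** We replace $SD$ by $D\Lambda^*+S$. The coefficient $\Lambda^*$ can equal one however large $S$ and $\Gamma_T$ are, and the signals of suboptimal actions do not enter it.
2. **Adaptation and robustness.** We give a test that monitors a learner's dynamic regret from delayed rewards, at cost $\tilde O(\sqrt{KT}+D)$. With it, one algorithm adapts to the number of best-action switches, to $\Lambda^*$, and to violations of the model.
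3. **Lower bounds.** The coefficient of $D$ is optimal for every prescribed envelope of the signal distributions. Some dependence on $S$ remains necessary even when $\Lambda^*=1$.

Section 2 defines the problem and Section 3 the algorithm. Section 4 states and discusses the results, Section 5 covers further related work, and Section 6 lists open questions. The proofs are in the appendices.

## 2. Setting

**Notation.** We write $[n]=\{1,\dots,n\}$. For a confidence level $\delta\in(0,1)$, let $\iota=10\ln(2T/\delta)$, so that $1+\log_2T\le\iota/6$. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides powers of $\iota$.

**Learning scenario.** There are $K\ge2$ actions and $S\ge2$ signals. Before play, the environment fixes a distribution $Q_t(\cdot|a)$ on $[S]\times[0,1]$ for each round $t\in[T]$ and each action $a$. In round $t$:

- the learner picks $A_t\in[K]$, and a fresh pair $(S_t,R_t)\sim Q_t(\cdot|A_t)$ is drawn;
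- the signal $S_t$ is revealed at once;
- the reward $R_t$ is revealed at the end of round $t+D$, where $D\ge0$ is an integer.

Let $p_t(s|a)$ be the probability of signal $s$. When it is positive, let $\theta_t(a,s)$ be the mean reward given that signal. The *misspecification* is
$$\alpha=\max|\theta_t(a,s)-\theta_{t'}(a',s)|,$$
where the maximum is over all $t,t',a,a',s$ for which both terms are defined.

**Non-stationary transitions.** In an *NSD problem*, the model of Vernade et al. (2020), the law of the reward depends only on the signal, and $p_t$ changes $\Gamma_T$ times. Such problems have $\alpha=0$. Our upper bound allows any $\alpha$, and it allows $p_t$ to change in every round.

**Expected return and dynamic regret.** Let $\rho_t(a)$ be the mean reward of action $a$, and let $\Delta_t(a)=\max_b\rho_t(b)-\rho_t(a)$. The dynamic regret is $\mathcal R(T)=\sum_{t\le T}\Delta_t(A_t)$. For a reference sequence $u\in[K]^T$, define
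$$L(u)=1+|\{t<T:u_t\ne u_{t+1}\}|,\qquad E(u)=\sum_{t}\Delta_t(u_t),\qquad \Lambda(u)=\sum_{s}\max_{t}p_t(s|u_t).$$
We call $\Lambda(u)$ the *coverage* of $u$.

In an NSD problem, choose optimal actions $a^*_t$ that are constant between changes, and put $\Lambda^*=\Lambda(a^*)$. If $r$ is the dimension of the span of the vectors $p_t(\cdot|a_t^*)$, then
$$1\le\Lambda^*\le r\le\min\{S,\Gamma_T+1\}.\tag{1}$$
For the middle inequality, pick $r$ of these vectors spanning the largest volume (a barycentric spanner; Awerbuch and Kleinberg, 2008). By Cramer's rule, each of the vectors is a combination of the chosen ones with coefficients in $[-1,1]$. It is therefore dominated by their sum, which has mass $r$.

The coverage can be far below the rank. If $p_t(\cdot|a_t^*)\le\kappa\mu$ for all $t$ and some probability vector $\mu$, then $\Lambda^*\le\kappa$.

## 3. Algorithms

The algorithm runs in epochs. Each epoch has a *budget* $B$ and a *mode*, which is either *direct* or *queue*. It runs a fresh learner together with an audit, and it ends when the audit raises an alarm. Within an epoch we number the rounds from $1$, and $T_0\le T$ is the number of rounds left when it starts.

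Each round is independently declared a *query* round with probability $1/10$, a *deposit* round with probability $2/5$, or an *audit* round with probability $1/2$. In query and deposit rounds, $A_t$ is drawn from the learner's distribution $\pi_t$. The learner never sees the outcomes of audit rounds.

**The learner.** We use exponential weights with fixed share and implicit exploration (Auer et al., 2002; Neu, 2015). Let $d=D$ in direct mode and $d=0$ in queue mode, and set
$$\eta=\min\Big\{\frac{B}{KT},\frac1{d+1}\Big\},\qquad\gamma=\iota\eta,\qquad\beta=T^{-2}.$$
Each query round yields a value $\tilde R_t\in[0,1]$. In direct mode, $\tilde R_t=R_t$. Define
$$\hat y_t(a)=\frac{(1-\tilde R_t)\mathbf 1\{A_t=a\}}{\pi_t(a)+\gamma}$$
in query rounds, and $\hat y_t=0$ in all other rounds. Starting from the uniform vector $w_1$, let
$$w_{t+1}(a)=(1-\beta)\frac{w_t(a)e^{-\eta\hat y_t(a)}}{\sum_bw_t(b)e^{-\eta\hat y_t(b)}}+\frac\beta K,\qquad \pi_t=w_{\max\{1,t-d\}}.\tag{2}$$

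**The queues.** In queue mode, the reward of a deposit round joins the queue of its signal when it arrives. At the start of round $t$, let $N_t(s)$ count the deposits with signal $s$ that have arrived, including those already used. Let $O_t(s)$ count those still outstanding. A signal whose queue is empty is called *pending* if $O_t(s)>N_t(s)$, and *scarce* otherwise. In a query round,
$$\tilde R_t=\begin{cases}0&\text{if $S_t$ is pending},\\ 1&\text{if $S_t$ is scarce},\\ \text{the oldest reward in the queue of $S_t$, which is then removed}&\text{otherwise.}\end{cases}\tag{3}$$

Optimism about scarce signals makes the learner collect rewards for them. Pessimism about pending signals keeps it from chasing an action whose rewards are already on their way. Undervaluing a signal hurts only to the extent that a good action emits it, which is why only $\Lambda(u)$ appears in the bound. Deposits are more frequent than queries so that the queues tend to grow.

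**The audit.** A *scale* is a pair $(n,g)$ of powers of two with $\iota\sqrt{Kn}\le g\le n\le T$. It looks for intervals of length $n$ on which the learner loses about $g$. Its parameters are
$$q=\min\Big\{1,\frac{g^2}{KT}\Big\},\qquad \nu=\frac{\iota n}{g^2}.$$
A *block* of length $n$ is an interval $\{jn+1,\dots,(j+1)n\}\subseteq[T_0]$. Each scale independently *selects* each block of its length with probability $q$. On a selected block it runs one *test* for each action.

In an audit round, each active test, say for action $a$, has two options:

- with probability $\nu$, play $a$ and add $R_t/\nu$ to the test's score;
- with probability $\nu$, play a draw from $\pi_t$ and subtract $R_t/\nu$ from its score.

The options of all tests are mutually exclusive. With the remaining probability, a draw from $\pi_t$ is played and no score changes. This is well defined: for each $n$ we have $\sum_g2K\nu\le8/(3\iota)$, and there are at most $\iota/6$ values of $n$.

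Let $W_t$ be a test's score from rounds up to $t$, with $W_t=0$ before its block. The test is active from the start of its block. It stops for good when the block ends, or at the start of the first round $t$ with $W_{t-D-1}<-4g$.

A selected block $I$ is *flagged* for its scale at the end of round $\max I+D$ if one of its tests has final score at least $4g$. Let $H=15000\,\iota B$. The alarm is raised as soon as the number $F$ of flags of some scale satisfies
$$F>2qH/g+\iota\mathbf 1\{q<1\}.\tag{4}$$

> **Algorithm 1: NSD-Audit**
>
> **Input:** $K,T,D,\delta$.
>
> For $B=1,2,4,\dots$, and for each of the two modes in turn:
> 1. Discard all data, including outstanding rewards.
> 2. Run the learner and the audit until (4) holds or the horizon is reached.

## 4. Analysis

We assume $K<T$ and $D<T$, since otherwise the main bound is trivial. In Theorem 1 and Proposition 1, we fix $u\in[K]^T$ and write $L,E,\Lambda$ for $L(u),E(u),\Lambda(u)$. Both statements concern one epoch, conditionally on the history before it.

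For the analysis, we let the epoch continue to round $T_0$ even after an alarm. We write $x_t=\sum_a\pi_t(a)\Delta_t(a)$ for the learner's instantaneous regret.

### 4.1 Warm-up: an epoch with a sufficient budget

**Theorem 1.** *Suppose that*
$$B\ge E+\sqrt{KLT}+\begin{cases}DL&\text{in direct mode},\\ D\Lambda+S+\alpha T&\text{in queue mode}.\end{cases}$$
*Then $\sum_{t\le T_0}x_t\le H$ with probability at least $1-\delta/(2T)$.*

The proof is in Appendix B. In queue mode it rests on two counts: each signal is pending in at most $\iota D$ rounds, and it is queried $O(\iota)$ times while scarce. Stored rewards are used only once, so they act as fresh samples and no $\sqrt{ST}$ estimation term arises.

### 4.2 Main results

The audit ends an epoch in which the learner does badly, and leaves a successful learner alone.

**Proposition 1.** *For any budget and mode, the following hold with probability at least $1-\delta/(2T)$.*

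1. *If $\sum_{t\le T_0}x_t\le H$, no alarm is raised.*
2. *The regret incurred until the epoch ends is $O\big(E+\iota^2H+\iota^3(\sqrt{KLT}+D)\big)$.*

The proof is in Appendix C. A test may keep sampling a bad action for $D$ rounds too long, but only at rate $\nu$. The rates of all tests in an epoch sum to $O(\iota^3)$, so the audit pays the delay only polylogarithmically many times.

**Theorem 2.** *In every environment of Section 2, with probability at least $1-\delta$, NSD-Audit satisfies*
$$\mathcal R(T)=O\Big(\iota^4\min_{u\in[K]^T}\Big[E(u)+\sqrt{KL(u)T}+\min\big\{DL(u),\ D\Lambda(u)+S+\alpha T\big\}\Big]\Big).$$
*In particular, in an NSD problem whose best action switches $L-1\le\Gamma_T$ times,*
$$\mathcal R(T)=\tilde O\big(\sqrt{KLT}+\min\{DL,\ D\Lambda^*+S\}\big).$$

Appendix D derives this from the two preceding statements.

**Lower bounds.** Call $m\in[0,1]^S$ an *envelope* of a problem if $p_t(s|a)\le m(s)$ for all $t,a,s$. Every sequence $u$ then has $\Lambda(u)\le\sum_sm(s)$.

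**Theorem 3.** *Let $L\in[T]$, and let $m\in[0,1]^S$ have mass $\lambda=\sum_sm(s)\ge4$. For every algorithm there is an NSD problem with envelope $m$ and $\Gamma_T\le L-1$ on which*
$$\mathbb E\,\mathcal R(T)=\Omega\big(\min\{T,\ \sqrt{KLT}+D\min\{L,\lambda\}\}\big).$$

**Proposition 2.** *Let $L\in[T]$ and $D\ge1$. For every algorithm there is an NSD problem with $\Gamma_T\le L-1$ and $\Lambda^*=1$ on which $\mathbb E\,\mathcal R(T)=\Omega(\min\{T,DL,\sqrt{LS}\})$.*

Both results apply to algorithms that use the signals and know all the parameters. They are proved in Appendix E.

### 4.3 Discussion

**The size of the gain.** By (1), the coefficient of $D$ never exceeds $\min\{S,\Gamma_T+1\}$, and it can be smaller by a polynomial factor. Take $K=2$, $D=S=T^{2/3}$, $\Gamma_T=T^{1/3}$ and $\Lambda^*=O(1)$. Any bound that charges one delay per signal or one per change is then at least $T$. Theorem 2 gives $\tilde O(T^{2/3})$, which is the optimal rate even without delay.

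**Optimality.** Take $\delta=1/T$ in Theorem 2. The lower bound of Theorem 3 is then the minimax rate for the envelope $m$, up to logarithmic factors, whenever $S\le\sqrt{KLT}+D\lambda$. This covers all $S\le\max\{D,\sqrt{KLT}\}$. For larger $S$, we have not proved that the additive term $S$ is tight. Proposition 2 shows only that it cannot be deleted.

**The conjectured rate.** For $S\le T$ we have $S\le\sqrt{ST}$, and for $S>T$ the conjectured bound is trivial. Hence the rate conjectured by Vernade et al. (2020) holds whenever $\Lambda^*$ is bounded, without knowledge of $\Gamma_T$. Some such condition is needed. For $K=2$, $m\equiv1$, $S=L=T^{1/3}$ and $D=T^{2/3}$, Theorem 3 gives $\Omega(T)$, whereas the conjectured expression is $\tilde O(T^{5/6})$.

**Misspecification.** Vernade et al. (2020) observed in simulations that their algorithm can fail when actions affect the reward directly. NSD-Audit pays at most $\tilde O(\alpha T)$ for such effects. For every $\alpha$ it also keeps the bound $\tilde O(\sqrt{KLT}+DL)$, which matches their lower bound for algorithms that ignore the signals.

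**Drift.** Let $V=\sum_{t<T}\max_a|\rho_{t+1}(a)-\rho_t(a)|$. Cut time into windows of length $k$, and let $u$ play in each window the action that is best at its start. Then $E(u)\le2kV$ and $L(u)\le T/k+1$. For $\alpha=0$ and an envelope of mass $\lambda$, optimizing $k$ gives regret $\tilde O((KV)^{1/3}T^{2/3}+\sqrt{KT}+D\lambda+S)$ for the same algorithm.

## 5. Other Related Work

The idea of feeding an adversarial bandit algorithm a value computed from the signal is due to Esposito et al. (2023), who use confidence bounds for well-observed signals and wait for the others. Replaying stored rewards from queues goes back to Joulani et al. (2013) and Mandel et al. (2015). Lancewicki et al. (2021) fill in missing rewards with extreme values. Rule (3) combines these ideas, and its new element is the distinction between scarce and pending signals. Our analysis of direct mode uses multiplicative stability over a delay window, as in Cesa-Bianchi et al. (2019) and Masoudian et al. (2022).

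The quantity $\Lambda(u)$ is the coverability coefficient of Xie et al. (2023), applied to the signal distributions along one sequence. That pessimism requires coverage only of the comparator is familiar from offline learning (Rashidinejad et al., 2021). Baghi (2026) also exploits overlap between signal distributions, but to reduce the dependence on $K$, with known fixed transitions and static regret.

Without delay, randomly scheduled exploration adapts to an unknown number of changes (Auer et al., 2019; Wei and Luo, 2021) or of best-action switches (Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023). Our audit is closest to Zhang (2026), from which it takes its architecture: a fixed-share learner, separate rounds for randomized challenges on dyadic intervals, and doubling.

Zhang's guarantee requires immediate feedback and oblivious losses, while the values in (3) depend on the learner's own past. Our tests therefore use only the true, delayed rewards. They also only detect a better action and do not exploit it, so they work on blocks much shorter than $D$.

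## 6. Conclusions

In NSD bandits, the delay needs to be paid only in proportion to the coverage of the best actions. This can be achieved without knowing the amount of change and without trusting the model.

The exact price of a very large signal set remains open: at bounded coverage, our bounds leave a gap between $\sqrt{LS}$ and $S$. We have not optimized constants or logarithmic factors and report no experiments, so a practical version of the audit is another natural next step.

## References

- Abbasi-Yadkori, Y., György, A., and Lazić, N. A new look at dynamic regret for non-stationary stochastic bandits. *JMLR*, 2023.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Auer, P., Gajane, P., and Ortner, R. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
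- Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *JCSS*, 2008.
- Baghi, M. Pooling and drift in delayed bandits. arXiv:2609.01761, 2026.
- Cesa-Bianchi, N., Gentile, C., and Mansour, Y. Delay and cooperation in nonstochastic bandits. *JMLR*, 2019.
- Esposito, E., Masoudian, S., Qiu, H., van der Hoeven, D., Cesa-Bianchi, N., and Seldin, Y. Delayed bandits: When do intermediate observations help? *ICML*, 2023.
- Joulani, P., György, A., and Szepesvári, Cs. Online learning under delayed feedback. *ICML*, 2013.
- Lancewicki, T., Segal, S., Koren, T., and Mansour, Y. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.
- Mandel, T., Liu, Y.-E., Brunskill, E., and Popović, Z. The queue method: Handling delay, heuristics, prior data, and evaluation in bandits. *AAAI*, 2015.
- Mann, T. A., et al. Learning from delayed outcomes via proxies with applications to recommender systems. *ICML*, 2019.
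- Masoudian, S., Zimmert, J., and Seldin, Y. A best-of-both-worlds algorithm for bandits with delayed feedback. *NeurIPS*, 2022.
- Neu, G. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., and Russell, S. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.
- Suk, J. and Kpotufe, S. Tracking most significant arm switches in bandits. *COLT*, 2022.
- Vernade, C., György, A., and Mann, T. A. Non-stationary delayed bandits with intermediate observations. *ICML*, 2020.
- Wei, C.-Y. and Luo, H. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.
- Xie, T., Foster, D. J., Bai, Y., Jiang, N., and Kakade, S. M. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- Zhang, M. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

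## Appendix A. Auxiliary technical result

We use one standard concentration inequality. Here $\mathbb E_{t-1}$ denotes conditional expectation in the relevant filtration.

**Lemma 1.** *Let $(X_t)$ be bounded and adapted, and let $\xi>0$ satisfy $\xi X_t\le1$. With probability at least $1-e^{-\iota}$, for all $k$,*
$$\sum_{t\le k}X_t\le\sum_{t\le k}\mathbb E_{t-1}[X_t+\xi X_t^2]+\iota/\xi.$$

*Proof.* Since $e^z\le1+z+z^2$ for $z\le1$, the process $\exp\big(\xi\sum_{t\le k}(X_t-\mathbb E_{t-1}[X_t+\xi X_t^2])\big)$ is a supermartingale. Apply Ville's inequality. ∎

For $X_t\in[0,1]$, apply the lemma to $X_t$ with $\xi=1$ and to $-X_t$ with $\xi=1/2$. Each of the following then holds for all $k$, with probability at least $1-e^{-\iota}$:
$$\sum_{t\le k}X_t\le2\sum_{t\le k}\mathbb E_{t-1}X_t+\iota,\tag{5}$$
$$\sum_{t\le k}\mathbb E_{t-1}X_t\le2\sum_{t\le k}X_t+4\iota.\tag{6}$$

Appendices B and C each apply Lemma 1 at most $10T^3$ times. Since $10T^3e^{-\iota}\le\delta/(2T)$, we argue in each of them on the event that all applications succeed.

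## Appendix B. Proof of Theorem 1

In queue mode we may assume $S\le T$, since otherwise $H\ge T$. Restricting $u$ to the epoch does not increase $L$, $E$ or $\Lambda$.

**Step 1: The losses seen by the learner.** Let $\mathcal F_t$ be generated by the following variables up to round $t$: the round types, the actions and signals of non-audit rounds, and the values $\tilde R_j$ of query rounds. Then $w_t$ and $\pi_t$ are $\mathcal F_{t-1}$-measurable. So are the sets $\mathcal P_t$ and $\mathcal C_t$ of pending and scarce signals.

Let $\tilde\rho_t(a)$ be the mean of $\tilde R_t$, given $\mathcal F_{t-1}$ and given that $t$ is a query round with $A_t=a$. Put $y_t(a)=(1-\tilde\rho_t(a))/10$. Then
$$\mathbb E_{t-1}\hat y_t(a)=\frac{\pi_t(a)y_t(a)}{\pi_t(a)+\gamma},\qquad \mathbb E_{t-1}\hat y_t(a)^2\le\frac{\pi_t(a)y_t(a)}{(\pi_t(a)+\gamma)^2}.\tag{7}$$

In direct mode, $\tilde\rho_t=\rho_t$. In queue mode, the value of a deposited reward influences nothing until it is removed from its queue. We may therefore draw it at that moment, from its conditional law given its own round $j$, action $A_j$ and signal $s$. Its conditional mean $\theta_j(A_j,s)$ is within $\alpha$ of $\theta_t(a,s)$ whenever $p_t(s|a)>0$. By (3),
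$$\rho_t(a)-\alpha-p_t(\mathcal P_t|a)\ \le\ \tilde\rho_t(a)\ \le\ \rho_t(a)+\alpha+p_t(\mathcal C_t|a).\tag{8}$$

**Step 2: Stability.** With $z=\gamma/(\pi_t(a)+\gamma)$, (7) gives
$$\mathbb E_{t-1}[\hat y_t(a)+\gamma\hat y_t(a)^2]\le y_t(a)(1-z)(1+z)\le y_t(a).$$
Lemma 1 with $\xi=\gamma$ then shows that, for every action $a$ and every interval $J$,
$$\sum_{t\in J}\hat y_t(a)\le\sum_{t\in J}y_t(a)+1/\eta.\tag{9}$$

Fix $t$ and let $t'=\max\{1,t-d\}$. Starting from $v_{t'}=\pi_t$, define
$$v_{j+1}(a)=(1-\beta)v_j(a)e^{-\eta\hat y_j(a)}+\frac\beta K\sum_bv_j(b)e^{-\eta\hat y_j(b)}.$$
Then $w_j=v_j/\|v_j\|_1$ and $\|v_j\|_1\le1$. By (9), $\eta\sum_{j=t'}^{t-1}\hat y_j(a)\le\eta d+1\le2$. Hence
$$v_t(a)\ge(1-\beta)^de^{-2}\pi_t(a)\ge e^{-3}\pi_t(a),$$
and so $\|v_t\|_1\ge e^{-3}$. Also $v_t(a)\le\pi_t(a)+d\beta/K\le\pi_t(a)+\gamma$, because $\gamma\ge1/(KT)$. Therefore
$$e^{-3}\pi_t(a)\le w_t(a)\le e^3(\pi_t(a)+\gamma).\tag{10}$$

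**Step 3: Tracking $u$.** From (2) and $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
$$\ln\frac{w_{t+1}(a)}{w_t(a)}\ge\ln(1-\beta)-\eta\hat y_t(a)+\eta\langle w_t,\hat y_t\rangle-\frac{\eta^2}2\langle w_t,\hat y_t^2\rangle.$$
Sum this over each of the at most $L$ intervals on which $u$ is constant, with $a=u_t$. We have $\beta/K\le w_t(a)\le1$ and $\ln(K/\beta)-T\ln(1-\beta)\le\iota$. By (10), $\langle w_t,\hat y_t^2\rangle\le e^3\sum_a\hat y_t(a)$. Together with (9), this gives
$$\sum_t\big(\langle w_t,\hat y_t\rangle-y_t(u_t)\big)\le\frac{(\iota+1)L}\eta+\frac{e^3}2(\eta KT+K).\tag{11}$$

Let $\chi_t$ indicate that the upper bound in (10) holds for all $a$. It is $\mathcal F_{t-1}$-measurable. When $\chi_t=1$, we have $\langle w_t,\hat y_t\rangle\le e^3$, and (7) gives $\mathbb E_{t-1}\langle w_t,\hat y_t\rangle\ge\langle w_t,y_t\rangle-e^3\gamma K$. Apply Lemma 1 to $-\chi_t\langle w_t,\hat y_t\rangle$ with $\xi=T^{-1/2}$. Since every $\chi_t$ equals one on our event,
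$$\sum_t\langle w_t,y_t-\hat y_t\rangle\le e^3\iota\eta KT+(e^6+\iota)\sqrt T.\tag{12}$$

In either mode, $B\ge\sqrt{KLT}+dL$. Thus $L/\eta$, $\eta KT$, $K$ and $\sqrt T$ are all at most $B$. As $\iota\ge10$, the right-hand sides of (11) and (12) sum to at most $70\iota B$. Multiplying by $10$,
$$\sum_t\big(\tilde\rho_t(u_t)-\langle w_t,\tilde\rho_t\rangle\big)\le700\,\iota B.\tag{13}$$

**Step 4: Direct mode.** The gaps are nonnegative, so (10) and (13) give
$$\sum_tx_t\le e^3\sum_t\langle w_t,\Delta_t\rangle\le e^3(E+700\,\iota B)\le H.$$

**Step 5: Pending signals.** From now on the mode is queue, so $\pi_t=w_t$. If $D=0$, no signal is ever pending. Otherwise, $s\in\mathcal P_t$ implies
$$N_t(s)+1\le O_t(s)\le D\qquad\text{and}\qquad N_{t+D}(s)+1=N_t(s)+O_t(s)+1\ge2(N_t(s)+1).$$
Let $t_1$ be the first round in which $s$ is pending, and let $t_{i+1}$ be the first such round at or after $t_i+D$. Then $2^{i-1}\le N_{t_i}(s)+1\le D$. The rounds in which $s$ is pending are thus covered by at most $1+\log_2D\le\iota$ intervals of length $D$. Consequently,
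$$\sum_tp_t(\mathcal P_t|u_t)\le\sum_s\iota D\max_tp_t(s|u_t)\le\iota D\Lambda.\tag{14}$$

**Step 6: Scarce signals.** Fix $s$. Let $X_t=1$ if $t$ is a query round with signal $s$, let $X_t=-1/3$ if it is a deposit round with signal $s$, and let $X_t=0$ otherwise. Then
$$\mathbb E_{t-1}\big[X_t+X_t^2/5\big]=\Big(-\frac1{30}+\frac{13}{450}\Big)\sum_a\pi_t(a)p_t(s|a)\le0.$$
Let $M_t(s)$ count the query rounds before $t$ with signal $s$. Lemma 1 with $\xi=1/5$ gives, for all $t$,
$$M_t(s)\le\tfrac13\big(N_t(s)+O_t(s)\big)+5\iota.$$

If $s\in\mathcal C_t$, then $O_t(s)\le N_t(s)$. Also $N_t(s)\le M_t(s)$, because the queue is empty. These three inequalities imply $M_t(s)\le15\iota$. So at most $16\iota S$ query rounds have a scarce signal. Applying (6) to the indicators of those rounds,
$$\sum_t\sum_a\pi_t(a)p_t(\mathcal C_t|a)\le10(32\iota S+4\iota)\le340\,\iota S.\tag{15}$$

Combining (8) with (13)–(15),
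$$\sum_tx_t\le E+700\,\iota B+2\alpha T+\iota D\Lambda+340\,\iota S\le1040\,\iota B\le H.\qquad∎$$

## Appendix C. Proof of Proposition 1

Let $z_t=x_t\mathbf 1\{t\text{ is an audit round}\}$. For a block $I$, put $G_I=\sum_{t\in I}z_t$ and $E_I=\sum_{t\in I}\Delta_t(u_t)$. There are at most $\iota^2$ scales.

In Steps 1–4 we condition on $\mathcal F_{T_0}$, the learner's entire continued run. This fixes the round types and all $\pi_t$, $x_t$ and $G_I$. The environment is fixed in advance, and the learner uses neither the audit's coins nor the outcomes of audit rounds. The audit therefore still evolves as described in Section 3 under this conditioning.

**Step 1: Accuracy of a test.** Consider a test for action $a$ on a selected block $I$ of scale $(n,g)$. Let
$$\bar W_t=\sum_j\big(x_j-\Delta_j(a)\big),$$
where the sum is over the audit rounds $j\le t$ in which the test is active.

Use the filtration containing all selections and all past audit outcomes, whether delivered or not. In each such round, the score increment has conditional mean $x_j-\Delta_j(a)$. Its absolute value is at most $1/\nu$, and its conditional second moment is at most $2/\nu$. Since $g\le n$, we have $\iota/g\le\nu$. Lemma 1 with $\xi=\iota/g$, applied with both signs, gives
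$$|W_t-\bar W_t|\le\frac\iota g\cdot\frac{2n}\nu+g=3g\qquad\text{for all }t.$$

Call a block of length $n$ *large* for the scale $(n,g)$ if $u$ is constant on it, $E_I\le g$ and $G_I\ge8g$. We obtain three facts.

- **(a) A flagged block has $G_I\ge g$.** Its flagging test ends with $\bar W\ge g$, and always $\bar W\le G_I$.
- **(b) A selected large block is flagged.** Consider the test for the action of $u$. It has $\bar W_t\ge-E_I\ge-g$, so $W_t\ge-4g$ and it never stops early. Its final score is at least $G_I-E_I-3g\ge4g$.
- **(c) Every test has $\bar W_t\ge-(8g+D)$ for all $t$.** If it has not yet been active, then $\bar W_t=0$. Otherwise, let $j\le t$ be its last active round. Then $W_{j-D-1}\ge-4g$, so $\bar W_{j-D-1}\ge-7g$. The remaining $D+1$ rounds each contribute at least $-1$.

**Step 2: No false alarm.** Suppose $\sum_tx_t\le H$. For a given scale, at most $H/g$ blocks have $G_I\ge g$. If $q<1$, then (5) shows that at most $2qH/g+\iota$ of them are selected. If $q=1$, at most $H/g$ are. By (a), condition (4) never holds. This proves part 1.

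**Step 3: The learner's regret before the alarm.** Let $\tau$ be the last round of the actual epoch, and let $\sigma=\max\{0,\tau-D-1\}$. Every block inside $[\sigma]$ has been evaluated by the end of round $\tau-1$, when no alarm had yet been raised.

Fix a scale, and let $M$ be the number of its large blocks inside $[\sigma]$. By (b) and (4), at most $2qH/g+\iota\mathbf 1\{q<1\}$ of them were selected. If $q=1$, this gives $M\le2H/g$. If $q<1$, apply (6) to the selection indicators of all large blocks, in time order. It holds for all prefixes, so $qM\le4qH/g+6\iota$. In both cases,
$$M\le\frac{4H}g+\frac{6\iota KT}{g^2}.\tag{16}$$

Every interval is a disjoint union of dyadic blocks, with at most two of each length. We can therefore partition $[\sigma]$ into at most $\iota L$ blocks on each of which $u$ is constant.

First consider the blocks of this partition with $G_I\le16\max\{E_I,\iota\sqrt{K|I|}\}$. By Cauchy–Schwarz, their values $G_I$ sum to at most $16E+16\iota\sqrt{\iota KLT}$.

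For any other block, let $g$ be the power of two with $8g\le G_I<16g$. Then $\max\{E_I,\iota\sqrt{K|I|}\}<g\le|I|$. So $(|I|,g)$ is a scale, and $I$ is large for it.

Let $k_{n,g}$ be the number of blocks assigned in this way to the scale $(n,g)$. By (16), either $k_{n,g}\le8H/g$ or $k_{n,g}\le12\iota KT/g^2$. Thus
$$g\,k_{n,g}\le8H+\sqrt{12\iota KT\,k_{n,g}}.$$
By Cauchy–Schwarz, $\sum_{n,g}\sqrt{k_{n,g}}\le\iota\sqrt{\iota L}$. Summing over the scales,
$$\sum_{t\le\sigma}z_t=O\big(E+\iota^2H+\iota^2\sqrt{KLT}\big).\tag{17}$$

**Step 4: The cost of testing.** By (5), a scale selects at most $2qT/n+\iota$ blocks. The rates $\nu$ of all its tests therefore sum to at most
$$\Big(\frac{2qT}n+\iota\Big)K\nu=2\iota\min\Big\{1,\frac{KT}{g^2}\Big\}+\frac{\iota^2Kn}{g^2}\le3\iota\min\Big\{1,\frac{\sqrt{KT}}g\Big\},$$
where we used $\iota\sqrt{Kn}\le g$. By (c),
$$-\sum_{\text{tests}}\nu\,\bar W_\tau\le3\iota^3\big(8\sqrt{KT}+D\big).\tag{18}$$

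**Step 5: The regret of the played actions.** We now drop the conditioning. Since $\mathbb E[z_t|\mathcal F_{t-1}]=x_t/2$, (6) gives
$$\sum_{t\le\tau}x_t\le D+1+4\sum_{t\le\sigma}z_t+8\iota.$$

Condition on everything generated before round $t$, on all selections, and on the type of round $t$. In a non-audit round, $\Delta_t(A_t)$ then has mean $x_t$. In an audit round, it has mean
$$x_t-\sum_{\text{active tests}}\nu\,\big(x_t-\Delta_t(a)\big),$$
where $a$ is the action of the test. Hence (5) yields
$$\sum_{t\le\tau}\Delta_t(A_t)\le2\Big(\sum_{t\le\tau}x_t-\sum_{\text{tests}}\nu\,\bar W_\tau\Big)+\iota.$$
Substituting (17) and (18) proves part 2. ∎

## Appendix D. Proof of Theorem 2

Let $u$ attain the minimum in the theorem, and let $\Phi$ be the minimal value. Both depend only on the environment. Since $L,\Lambda\ge1$, we have $\Phi\ge E+\sqrt{KLT}+D$. We may assume $\Phi<T$, which implies $K,D<T$.

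There are at most $T$ epochs. By a union bound, Theorem 1 and Proposition 1 hold in all of them with probability at least $1-\delta$.

Let $B^*$ be the power of two in $[\Phi,2\Phi)$. With budget $B^*$, at least one mode satisfies the hypothesis of Theorem 1. If that epoch is reached, it raises no alarm, by part 1 of Proposition 1.

There are thus at most $2(1+\log_2B^*)\le\iota$ epochs. Their budgets sum to at most $4B^*$, so their values of $H$ sum to $O(\iota\Phi)$. Summing part 2 of Proposition 1 over the epochs gives
$$\mathcal R(T)=O\big(\iota E+\iota^3\Phi+\iota^4(\sqrt{KLT}+D)\big)=O(\iota^4\Phi).$$
The second claim follows by taking $u=a^*$ and $\alpha=0$. ∎

## Appendix E. Proofs of the lower bounds

In both proofs we draw a problem at random before play and bound the average regret. Some problem in the support then attains the bound.

### E.1 Proof of Theorem 3

Group the signals greedily, closing a group as soon as its $m$-mass reaches $1$. Each group has mass in $[1,2)$, and the leftover has mass below $1$. There are therefore at least $\lfloor\lambda/2\rfloor$ groups.

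Let $\phi_i$ be the restriction of $m$ to group $i$, normalized to a probability vector. Every mixture of the $\phi_i$ is dominated by $m$.

**Step 1: The cost of exploration.** Give reward $1$ to the signals of group 1 and reward $0$ to those of group 2. An action with signal distribution $\mu\phi_1+(1-\mu)\phi_2$ is a Bernoulli arm with mean $\mu$, and its signal can be simulated from its reward. The problem is thus no easier than a Bernoulli bandit without delay.

We use the following result of Auer et al. (2002, Theorem 5.1 and its proof). For all $K\ge2$ and $n\ge1$, there is a prior on $K$-armed Bernoulli bandits under which every algorithm has expected regret $\Omega(\min\{n,\sqrt{Kn}\})$ in $n$ rounds.

Draw independently from this prior on $L$ segments of length $n=\lfloor T/L\rfloor$, extending the last segment to the horizon. Earlier segments carry no information about the current one. The expected regret is therefore $\Omega(\min\{T,\sqrt{KLT}\})$.

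**Step 2: The cost of delay.** Let $D\ge1$ and $J=\min\{L,\lfloor\lambda/4\rfloor\}$. For $j\in[J]$, segment $j$ starts in round $(j-1)D+1$, if that round exists. The last segment continues to the horizon.

In segment $j$, action 1 has signal distribution $\phi_{2j-1}$, action 2 has $\phi_{2j}$, and all other actions have the equal mixture of the two. An independent fair coin gives reward $1$ to one of these two groups and reward $0$ to the other.

During the first $D$ rounds of segment $j$, no reward from its groups has arrived, so the learner's action is independent of the coin. Every action has expected gap $1/2$. The expected regret is at least $\frac12\min\{T,JD\}$, and $J\ge\min\{L,\lambda\}/8$.

The larger of the two bounds is at least their average, which proves the theorem. ∎

### E.2 Proof of Proposition 2

Let $h=\lfloor S/2\rfloor$ and
$$n=\max\Big\{1,\Big\lfloor\min\big\{D,\ T/L,\ \sqrt{h/(2L)}\big\}\Big\rfloor\Big\}.$$
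Draw a uniformly random injection $f:\{0,1\}\times[h]\to[S]$, and give reward $b$ to the signal $f(b,i)$. Use $L$ segments of length $n$, extending the last one to the horizon. Each segment has an independent, uniformly chosen good action.

Let $i_1,i_2,\dots$ be independent and uniform on $[h]$. In round $t$, the good action emits $f(1,i_t)$ and every other action emits $f(0,i_t)$. For fixed $f$, the good action always has the same signal distribution, so $\Lambda^*=1$.

Fix $t\le Ln$. Let $\mathcal E_t$ be the event that, for each earlier round $j$ of the current segment, $i_j$ differs from $i_1,\dots,i_{j-1}$. Its complement has probability at most $(n-1)Ln/h\le1/2$.

Condition on any sequence of indices in $\mathcal E_t$, and on the good actions, played actions, signals and rewards of earlier segments. Each signal observed so far in the current segment is then uniform over the signals not seen before it, whichever action is good. No reward of this segment has arrived, because $n\le D$. Hence $A_t$ is conditionally independent of the good action, and its expected gap is at least $1/2$.

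The expected regret is therefore at least $Ln/4=\Omega(\min\{T,DL,\sqrt{LS}\})$. ∎
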